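# Inverse Reinforcement Learning in High Dimensions: When a Bounded Number of Coordinates Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Reinforcement Learning (IRL) asks for a reward under which a given policy is optimal. In a continuous state space of dimension $d$, the known way to guarantee strict optimality at every state needs either exponentially many samples or a system made of independent, separately solvable parts. We consider systems whose coordinates interact along a graph of bounded degree, and rewards that may couple all coordinates. We prove that if the graph is *amenable*, as lattices, trees and planar graphs are, then every problem that is solvable with margin $\beta$ is solved with margin $\beta/2$ by a reward that depends on a number of coordinates *independent of $d$*. This fails on every non-amenable family of graphs. For fixed margin and any fixed discount factor, our algorithm finds such a reward from $O(\log d)$ transitions in $O(d\log d)$ time. Finally, we show that $\Omega(\log d)$ transitions are necessary, and that the problem is NP-hard on general graphs of bounded degree.

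## 1 Introduction

A reward function is often proposed as the most compact description of expert behavior. IRL tries to recover one from the expert's policy and the dynamics of a Markov Decision Process (MDP) [1]. The systems of interest, such as road networks, power grids and articulated robots, have many continuous variables that affect one another. It is not clear that a compact reward exists for such a system, or that one can be found, because optimality imposes a constraint at each of exponentially many distinguishable states.

Dexter, Bello and Honorio [2] gave an algorithm for continuous states and unknown dynamics that makes the expert strictly optimal everywhere. Its cost is exponential in the dimension $d$. They avoid this cost when the system is a product of independent subsystems and the IRL problem of *each* subsystem has a solution. They ask which assumptions let IRL scale with dimension, and how limiting their own assumption is.

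We next describe the closest other work. Komanduru and Honorio [3, 4] proved upper and lower bounds for finite state spaces. Metelli et al. [5] studied the estimation of all feasible rewards in that setting, and Lazzati et al. [6] treated linear MDPs. Kamoutsi et al. [7] obtained approximate optimality in Lipschitz MDPs by sampling the constraints of a linear program. Schlaginhaufen and Kamgarpour [8] proved fast rates for learning linear rewards from demonstrations. Rothkopf and Ballard [9] proposed modular IRL, in which rewards add over subtasks. In forward reinforcement learning, local dynamics are known to reduce the sample complexity [10, 11, 12]. There the reward is given, so the question of how simple it can be does not arise.

**Contributions.** We let each coordinate depend on its neighbors in a graph. The dynamics may be nonlinear, and either deterministic or stochastic. We assume that some reward, whose coordinatewise Lipschitz constants sum to at most one, makes the expert optimal with margin $\beta$. That reward need not be additive, local or parametric.

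1. On an amenable family of graphs, a reward with margin $\beta/2$ exists that depends on a bounded number of coordinates. It can be found from $O(\log d)$ transitions in $O(d\log d)$ time (Theorem 6). To our knowledge this is new even for independent coordinates.
2. Amenability is exactly the condition for this reduction (Theorem 7).
3. The sample bound holds on every graph of bounded degree. It is optimal in $d$, and under a contraction condition it is also optimal in $\beta$ (Corollary 3 and Theorem 10).
4. On general graphs of bounded degree, finding any correct reward is NP-hard at constant margin (Theorem 11).

The reduction and its converse also hold for the Fourier $\ell_1$ notion of separability used in [2] (Section 5). The constants in item 1 grow quickly with $1/\beta$, and we give them explicitly.

## 2 Preliminaries

In this section, we define local MDPs, the optimality criterion, the normalization of rewards and the relevant class of graphs. We write $W_1$ for the Wasserstein distance on $[-1,1]$. It equals the $L^1$ distance between distribution functions.

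**Definition 1.** Let $G$ be a graph on $[d]$ with maximum degree at most $\Delta$. A *$\rho$-local MDP without reward* on $G$ consists of:

- the state space $S=[-1,1]^d$, a finite action set $A$ with $|A|\ge2$, and a discount factor $\gamma\in(0,1)$;
- for each $j$, a set $N(j)$ of at most $q$ *parents*, each equal or adjacent to $j$;
- transition laws $P_a(\cdot\mid s)=\bigotimes_{j}p_{a,j}(\cdot\mid s_{N(j)})$ such that
$$W_1\big(p_{a,j}(\cdot\mid x),\,p_{a,j}(\cdot\mid x')\big)\le\rho\|x-x'\|_1 .$$

Unless stated otherwise, $q=\Delta+1$. We put $H=1/(1-\gamma)$.

**Bellman Optimality Criteria.** As in [1, 2, 3], the expert is $\pi\equiv a_1$. One may read $a_1$ as following a feedback controller and the other actions as deviations from it. Let $\mathbb E_{s,a}$ refer to the process that starts at $s$, takes action $a$, and then follows $\pi$. For a bounded measurable reward $R:S\to\mathbb R$, define
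$$F_R(s,a)=Q^\pi(s,a_1)-Q^\pi(s,a)=\sum_{t\ge1}\gamma^t\big(\mathbb E_{s,a_1}R(s_t)-\mathbb E_{s,a}R(s_t)\big).\tag{1}$$
We call $R$ *correct* if $F_R(s,a)>0$ for all $s\in S$ and $a\ne a_1$. This is the condition that $\pi$ is strictly optimal. The *margin* of $R$ is the infimum of $F_R$ over these pairs.

**Reward Normalization.** Let $\mathrm{Lip}_j(R)$ be the Lipschitz constant of $R$ in $s_j$, uniformly over the other coordinates. We use the Dobrushin-type seminorm [13]
$$\|R\|=\sum_{j=1}^d\mathrm{Lip}_j(R),\qquad\text{and note that}\qquad |R(s)-R(s')|\le\sum_j\mathrm{Lip}_j(R)\,|s_j-s'_j| .\tag{2}$$
Its unit ball contains all 1-Lipschitz functions of a weighted average of coordinates, and the normalized $\ell_1$ distance to any set. It also contains all neural networks with 1-Lipschitz activations and $\ell_1$ path norm at most one.

**Definition 2** ($\beta$-separability). For $\beta\in(0,1]$, the IRL problem is *$\beta$-separable* if some reward with $\|R\|\le1$ has margin at least $\beta$.

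**Estimation Problem.** The laws $p_{a,j}$ are unknown. One sample is a draw $s'\sim P_a(\cdot\mid s)$ at a chosen pair $(s,a)$. The graph and the parent sets are known, except in Proposition 8. Arithmetic has unit cost. The notation $O(\cdot)$ hides all parameters that are not displayed, but never $d$ or the failure probability $\delta$.

**Amenable Graphs.** Let $e(U,U')$ be the number of edges between $U$ and $U'$.

**Definition 3.** A family $\mathcal G$ of graphs of maximum degree at most $\Delta$ is *amenable* if for each $\eta>0$ there is $b$ with the following property. For every $G\in\mathcal G$, every nonempty vertex set $Y$ contains a nonempty set $U$ with
$$|U|\le b\qquad\text{and}\qquad e(U,Y\setminus U)\le\eta|U| .$$

This property is known as uniform local amenability [14, 15]. It holds when balls grow subexponentially, uniformly over the family: one takes for $U$ a suitable ball of $G[Y]$. It also holds for trees and planar graphs of bounded degree [16]. It fails for expanders. The decomposable systems of [2] correspond to graphs with components of bounded size.

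Several constructions use the densities
$$\nu_u(y)=\tfrac12(1+u\cos\pi y),\qquad y,u\in[-1,1].$$
Direct calculation gives $\int\cos(\pi y)\,\nu_u(y)\,dy=u/2$ and $W_1(\nu_u,\nu_{u'})\le|u-u'|/4$.

**Example 1.** Even for independent coordinates, one cannot solve the subsystems separately. Let $d=2$. From every state, let $a_1,a_2,a_3$ lead to $\nu_0^{\otimes2},\nu_1^{\otimes2},\nu_{-1}^{\otimes2}$ respectively. Since $\nu_0=(\nu_1+\nu_{-1})/2$, every additive reward has $F_R(s,a_2)+F_R(s,a_3)=0$ and is not correct. The reward $-\cos(\pi s_1)\cos(\pi s_2)$ has margin $\gamma/4$.

(All remaining proofs are in the appendices.)

## 3 Estimating local transition dynamics

In this section, we replace the unknown MDP by a finite one that preserves (1) for all normalized rewards at once. Let $\mathcal Z$ be the set of midpoints of the $M$ equal subintervals of $[-1,1]$. Let $[s]\in\mathcal Z^d$ be a nearest grid point to $s$. As in [11], one transition supplies data for every coordinate.

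> **Algorithm 1** `EstimateTables`
>
> **Input:** grid size $M$, sample count $n$.
>
> 1. For each $a\in A$, draw $n$ independent uniform states $z\in\mathcal Z^d$, and one transition $s'\sim P_a(\cdot\mid z)$ from each.
> 2. For each $a$, $j$ and $x\in\mathcal Z^{N(j)}$, form the empirical law of $s'_j$ over the samples with $z_{N(j)}=x$. Use any law if there are none.
> 3. Move each atom to a nearest point of $\mathcal Z$. Then round the distribution function down to multiples of $1/M$.
>
> **Output:** the resulting laws $\hat p_{a,j}(\cdot\mid x)$.

Step 3 leaves at most $\binom{2M-1}{M}\le4^M$ possibilities for each law. This finiteness is used in Section 4.

**Theorem 1.** *If $n\ge8M^{q+2}\log(3d|A|M^q/\delta)$, then with probability at least $1-\delta$,*
$$W_1\big(\hat p_{a,j}(\cdot\mid x),\,p_{a,j}(\cdot\mid x)\big)\le 5/M\quad\text{for all }a,\ j,\ x\in\mathcal Z^{N(j)}.\tag{3}$$

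The tables $\hat p_{a,j}$ define a process $(z_t)$ on $\mathcal Z^d$, with expectation $\hat{\mathbb E}_{z,a}$. Let $L\ge1$ be the least integer with $2H\gamma^{L+1}\le\beta/16$, and put
$$\hat F_R(z,a)=\sum_{t=1}^L\gamma^t\big(\hat{\mathbb E}_{z,a_1}R(z_t)-\hat{\mathbb E}_{z,a}R(z_t)\big).$$
From now on we use
$$\Lambda=\sum_{t=1}^L\gamma^t\sum_{u=0}^t(q\rho)^u,\qquad M=\Big\lceil\frac{160\Lambda}{\beta}\Big\rceil,\qquad n=\Big\lceil8M^{q+2}\log\frac{3d|A|M^q}{\delta}\Big\rceil.\tag{4}$$

**Lemma 2.** *If (3) holds, then $|F_R(s,a)-\hat F_R([s],a)|\le\beta/8$ for all $s$, all $a$ and all $R$ with $\|R\|\le1$.*

For $J\subseteq[d]$, define
$$\mathrm{val}(J)=\max\Big\{\min_{z\in\mathcal Z^d,\ a\ne a_1}\hat F_R(z,a)\ :\ \|R\|\le1,\ R\text{ depends only on }s_J\Big\}.\tag{5}$$
This is a finite linear program. Its variables are the values of $R$ on $\mathcal Z^J$, together with numbers $c_j\ge0$ that bound the difference quotients in direction $j$ and sum to at most one. A solution extends to $S$ by clamping each coordinate to the range of the grid and interpolating multilinearly. The extension has $\mathrm{Lip}_j\le c_j$.

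Applying Lemma 2 twice gives a sample bound for every graph.

**Corollary 3.** *If the problem is $\beta$-separable, then with probability at least $1-\delta$ a maximizer of (5) for $J=[d]$ has margin at least $3\beta/4$.*

Since $\Lambda\le L(L+1)\max(1,\gamma q\rho)^L$, the number of samples is $|A|n=\mathrm{poly}(1/\beta)\log(d/\delta)$. If $\gamma q\rho<1$, then $\Lambda\le H/(1-\gamma q\rho)$ and
$$|A|n=O\Big(\beta^{-q-2}\log\frac d{\beta\delta}\Big).\tag{6}$$

The program in Corollary 3 has $M^d$ variables. Even computing the margin of one given reward is NP-hard for independent coordinates. If $a_1$ sends $s$ to $0$ and $a_2$ sends $s$ to $cs$, this means maximizing $R$ over a cube, which for quadratic $R$ includes Max-Cut. The next section avoids both difficulties by using the freedom to choose the reward.

## 4 The IRL algorithm

In this section, we show that a set $J$ of bounded size is nearly as good as $[d]$ in (5). Call $X\subseteq[d]$ a *$b$-separator* if every component of $G-X$ has at most $b$ vertices.

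**Lemma 4.** *Let $\mathcal G$ be amenable and $\eta\in(0,1)$. There is $b$ such that for each $G\in\mathcal G$ one can compute, in $O(d\log d)$ time, a list of $O(\log d)$ $b$-separators with each vertex in at most a fraction $\eta$ of them.*

The existence of such families of separators is known [15, 17]. We include a proof to obtain the running time.

Fix a $b$-separator $X$. The components of $G-X$ are called *blocks*. The *core* of a block is the set of its vertices at distance more than $L$ from $X$. List the vertices of a block in increasing order. The *type* of the block records:

- its size and the positions of its core;
- for each position whose parents all lie in the block, the positions of those parents and the tables $\hat p_{a,j}$ for all $a\in A$.

The number of possible types is at most
$$\Theta=b\,\Big(4(b+1)^q\,4^{|A|M^{q+1}}\Big)^{b},$$
which does not depend on $d$.

Let $g$ be an upper bound on the size of balls of radius $L$, for example $g=(\Delta+1)^L$. Set
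$$\eta=\frac{\beta}{16Hg},\qquad b\text{ as in Lemma 4},\qquad m=\Big\lceil\frac{256H^2M^b}{\beta^2}\Big\rceil.\tag{7}$$

> **Algorithm 2** `FoldedIRL`
>
> **Input:** the graph, the parent sets, and the parameters in (4) and (7).
>
> 1. Compute the tables $\hat p_{a,j}$ with Algorithm 1.
> 2. Compute the list of separators from Lemma 4.
> 3. For each $X$ in the list, keep $m$ blocks of each type, or all of them if there are fewer. Let $J(X)$ be the union of the cores of the kept blocks.
> 4. Solve the linear program (5) for each $J(X)$.
>
> **Output:** a reward $\hat R$ that attains the largest of the values $\mathrm{val}(J(X))$.

We explain why Step 3 loses little. A separating reward may depend on all blocks in a complicated way, and its restriction to the kept blocks may be useless. We instead *fold* it. Each block copies the state of a random kept block of its own type, the reward is evaluated on the resulting full state, and the result is averaged.

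Copying after a transition is almost the same as copying before it, because $m$ independent blocks have an empirical law close to their mean law. Copying before the transition only produces another starting state. The original reward has its margin at that state as well.

**Lemma 5** (Folding). *Let $X$ be a $b$-separator and let $C(X)$ be the union of all its cores. Then*
$$\mathrm{val}(J(X))\ge\mathrm{val}(C(X))-2H\sqrt{M^b/m}.$$

We can now state the main result.

**Theorem 6.** *Let $\mathcal G$ be amenable, and consider a $\beta$-separable $\rho$-local problem on a graph in $\mathcal G$. With probability at least $1-\delta$, Algorithm 2 returns a reward $\hat R$ such that:*

*(i) $\|\hat R\|\le1$, and $F_{\hat R}(s,a)\ge\beta/2$ for all $s\in[-1,1]^d$ and $a\ne a_1$;*

*(ii) $\hat R$ depends on at most $k=bm\Theta$ coordinates, where $k$ is independent of $d$.*

*The algorithm uses $|A|n=O(\log(d/\delta))$ samples and $O(d\log(d/\delta))$ time.*

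**Remark.** The theorem places no restriction on $\gamma$ or on the strength $\rho$ of the interactions. The coordinates may all have different dynamics. The running time is proportional to the size of the data.

The hypothesis on the graphs cannot be weakened.

**Theorem 7.** *Fix $\gamma\in(0,1)$, $\rho>0$ and $|A|\ge2$. For a family $\mathcal G$ of graphs of bounded degree, the following are equivalent.*

*(a) $\mathcal G$ is amenable.*

*(b) For each $\beta$ there is $k$ such that every $\beta$-separable $\rho$-local problem on $\mathcal G$ has a reward on at most $k$ coordinates with $\|R\|\le1$ and margin at least $\beta/2$.*

*(c) For each $\beta$ there is $k$ such that every such problem has some correct bounded measurable reward on at most $k$ coordinates.*

*On a family of expanders, there are problems of constant margin for which every correct reward depends on more than $d/2$ coordinates.*

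The counterexamples use the flows that characterize non-amenability in the work of Block and Weinberger [18]. Any small set of vertices can all receive a positive net inflow, although the net inflow over the whole graph is zero.

Finally, the graph can be learned from the same kind of data.

**Proposition 8.** *Suppose that $G$ and the parent sets are unknown, while $\Delta$ and the function $\eta\mapsto b$ of Definition 3 are known. Then the conclusions of Theorem 6 can be achieved, with a larger constant $k$, from $O(\log(d/\delta))$ samples in $O(d^{q+1}\log(d/\delta))$ time.*

## 5 Fourier and lattice instantiations

**Fourier rewards.** Dexter et al. normalize a reward by the $\ell_1$ norm of its coefficients. Let $\phi_i(y)=\cos(\pi iy)$ for $i\ge0$ and $\phi_i(y)=\sin(\pi|i|y)$ for $i<0$. For $\omega\in\mathbb Z^d$, let $\phi_\omega(s)=\prod_j\phi_{\omega_j}(s_j)$.

**Lemma 9.** *Suppose each $p_{a,j}$ has a density that is $\rho_0$-Lipschitz in each argument. Then the MDP is $2\rho_0$-local. If some reward $\sum_\omega\alpha_\omega\phi_\omega$ with $\|\alpha\|_1\le1$ has margin at least $\beta_0\in(0,1/2]$, then the problem is $\beta$-separable with $\beta=\Omega(\beta_0^2/\log(1/\beta_0))$.*

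Theorem 6 therefore applies to separability over the entire tensor-product basis. The output can be taken to be a trigonometric polynomial in boundedly many variables (Appendix B). The counterexamples for Theorem 7 have Lipschitz densities and separating rewards with $\|\alpha\|_1\le1$. Hence the equivalence of (a) and (c) also holds for this notion of separability.

**Lattices.** Let $G$ be a given subgraph of $\mathbb Z^D$. Take $g=(2L+1)^D$ and $I=\lceil D/\eta\rceil$. For $0\le i<I$, let $X_i$ consist of the vertices with some lattice coordinate congruent to $i$ modulo $I$. Each vertex lies in at most $D$ of these sets, and each is an $I^D$-separator.

With this list, the running time is $\mathrm{poly}(1/\beta)\,d\log(d/\delta)$ plus a term independent of $d$. If $\gamma q\rho<1$, the sample complexity is (6), and $\log k$ is at most $\beta^{-D-q-1}$ up to constant and logarithmic factors.

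## 6 Lower bounds

The bounds in this section allow the algorithm to return a reward of any form and with any positive margin.

**Theorem 10.** *Let $q\ge1$, $d\ge4(q+1)$ and $\beta\le\gamma\min(1/2,\rho)/(2\pi)$. Suppose an adaptive algorithm with a budget of $n$ samples returns a correct reward with probability at least $3/4$ on all $\beta$-separable $\rho$-local problems with two actions and at most $q$ parents per coordinate. Then*
$$n\ge\frac{\gamma^2}{64\pi^2\beta^2}\Big(\Big\lfloor\frac{\gamma\rho}{\pi\beta}\Big\rfloor^q-1\Big)\log\Big\lfloor\frac d{q+1}\Big\rfloor .$$
*This holds already on a known disjoint union of stars.*

Together with (6), this determines the minimax sample complexity up to constants. It is of order $\beta^{-q-2}\log d$ when $\gamma q\rho<1$, $\beta$ is small, $d\ge1/\beta$ and $\delta=1/4$. Taking $q=\lfloor d/4\rfloor-1$ shows that exponentially many samples are needed without locality, as anticipated in [2].

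**Theorem 11.** *Fix $\gamma$ and $\rho$, and assume $\mathrm{NP}\ne\mathrm{RP}$. There is an absolute constant $\Delta_0$ such that the following hold for two actions and graphs of degree at most $\Delta_0$.*

*(a) For each $\xi>1$ there are $\beta,C>0$ such that no randomized polynomial-time algorithm solves all $\beta$-separable problems on graphs whose balls of radius $t\ge1$ have at most $C\xi^t$ vertices.*

*(b) For some $C$, no randomized algorithm with running time $\mathrm{poly}(d,1/\beta)$ solves all $\beta$-separable problems on graphs whose balls of radius $t\ge1$ have at most $Ct^2$ vertices.*

*Here solving means returning, with probability at least $3/4$, a correct reward that can be evaluated exactly at rational states in polynomial time. Both claims hold even for known deterministic dynamics.*

Thus every subexponential bound on the growth of the graph gives near-linear time, while no exponential rate of growth guarantees polynomial time. Part (b) shows that the running time in Theorem 6 cannot be made polynomial in $1/\beta$.

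## 7 Discussion

Independence of subsystems is not needed for IRL to scale with dimension. Locality of the dynamics brings the sample complexity down to $\log d$. Amenability of the interaction graph is exactly what reduces every separable problem to one of bounded dimension, and it gives an algorithm that runs in time linear in its data.

These are results about the dependence on $d$. Our bound on $k$ is exponential in a power of $1/\beta$ even on lattices, and the linear programs are exponential in $k$. We do not propose Algorithm 2 as a practical method with these constants. The best possible $k$ is open. It is also open which individual non-amenable families admit polynomial-time algorithms: Theorem 7 excludes small rewards on all of them, whereas Theorem 11 proves hardness on particular ones.

## References

[1] A. Ng and S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.

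[2] G. Dexter, K. Bello and J. Honorio. Inverse reinforcement learning in a continuous state space with formal guarantees. arXiv:2102.07937, 2021.

[3] A. Komanduru and J. Honorio. On the correctness and sample complexity of inverse reinforcement learning. arXiv:1906.00422, 2019.

[4] A. Komanduru and J. Honorio. A lower bound for the sample complexity of inverse reinforcement learning. arXiv:2103.04446, 2021.

[5] A. M. Metelli, F. Lazzati and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. arXiv:2304.12966, 2023.

[6] F. Lazzati, M. Mutti and A. M. Metelli. How does inverse RL scale to large state spaces? A provably efficient approach. arXiv:2406.03812, 2024.

[7] A. Kamoutsi, P. Schmitt-Förster, T. Sutter, V. Cevher and J. Lygeros. Randomized algorithms and PAC bounds for inverse reinforcement learning in continuous spaces. arXiv:2405.15509, 2024.

[8] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

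[9] C. Rothkopf and D. Ballard. Modular inverse reinforcement learning for visuomotor behavior. Biological Cybernetics, 2013.

[10] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. IJCAI, 1999.

[11] C. Lu, L. Shi, Z. Chen, C. Wu and A. Wierman. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591, 2024.

[12] G. Qu, A. Wierman and N. Li. Scalable reinforcement learning for multiagent networked systems. Operations Research, 2022.

[13] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. Theory of Probability and Its Applications, 1970.

[14] J. Brodzki, G. Niblo, J. Špakula, R. Willett and N. Wright. Uniform local amenability. Journal of Noncommutative Geometry, 2013.

[15] G. Elek. Uniform local amenability implies Property A. Proceedings of the AMS, 2021.

[16] R. Lipton and R. Tarjan. Applications of a planar separator theorem. SIAM Journal on Computing, 1980.

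[17] M. Romero, M. Wrochna and S. Živný. Pliability and approximating Max-CSPs. Journal of the ACM, 2023.

[18] J. Block and S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. Journal of the AMS, 1992.

[19] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.

[20] P. Diaconis and D. Freedman. Finite exchangeable sequences. Annals of Probability, 1980.

[21] U. Feige. A threshold of ln n for approximating set cover. Journal of the ACM, 1998.

[22] R. Raz. A parallel repetition theorem. SIAM Journal on Computing, 1998.

[23] A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Mathematical Systems Theory, 1979.

## Appendix A: Proofs of lemmas and theorems

### A.1 Proof of Theorem 1

Let $\ell=\log(3d|A|M^q/\delta)$ and fix $(a,j,x)$. The number of samples with $z_{N(j)}=x$ is binomial with mean at least $8M^2\ell$. By the Chernoff bound, it is below $M^2\ell$ with probability at most $e^{-\ell}$.

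Given the starting states, the corresponding values $s'_j$ are independent with law $p_{a,j}(\cdot\mid x)$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] says that an empirical distribution function from $n'$ samples has uniform error above $u$ with probability at most $2e^{-2n'u^2}$. So the uniform error is at most $1/M$, except with total probability $3e^{-\ell}$.

Such an error contributes at most $2/M$ to $W_1$. Moving the atoms contributes at most $1/M$, and rounding the distribution function contributes at most $2/M$. A union bound over at most $d|A|M^q$ triples finishes the proof. ∎

### A.2 Proof of Lemma 2

Run the true process from $s$ and the estimated process from $[s]$, with the same actions. At each step, couple the two draws of each coordinate by the quantile coupling, independently across coordinates. This coupling attains $W_1$.

Let $e_t=\max_j\mathbb E|s_{t,j}-z_{t,j}|$. Then $e_0\le1/M$. By Definition 1 and (3),
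$$e_{t+1}\le q\rho\,e_t+\frac5M,\qquad\text{hence}\qquad e_t\le\frac5M\sum_{u=0}^t(q\rho)^u .$$
By (2), $|\mathbb ER(s_t)-\mathbb ER(z_t)|\le e_t$ whenever $\|R\|\le1$. The first $L$ terms of (1) therefore differ from $\hat F_R([s],a)$ by at most $10\Lambda/M\le\beta/16$.

Again by (2), any two values of $R$ differ by at most $2$. The remaining terms of (1) thus total at most $2H\gamma^{L+1}\le\beta/16$ in absolute value. ∎

### A.3 Proof of Lemma 4

Let $\kappa=\lceil4(\Delta+2)/\eta\rceil$ and $\eta_0=\kappa^{-\kappa-1}$. Let $b$ be given by Definition 3 for $\eta_0$.

*Equal weights.* Given a vertex set $Y$, start with $Y'=Y$ and repeat the following until $Y'$ is empty. Find a nonempty $U\subseteq Y'$ with $|U|\le b$ and $e(U,Y'\setminus U)\le\eta_0|U|$. Mark the vertices of $U$ that have a neighbor in $Y'\setminus U$. Remove $U$ from $Y'$.

At most $\eta_0|Y|$ vertices are marked, and they form a $b$-separator of $G[Y]$. The set $U$ can be taken connected, since one of its components satisfies the same inequality. Each vertex lies in $O(1)$ connected sets of size at most $b$, and each removal changes the eligibility of $O(1)$ such sets. Maintaining the eligible sets gives total time $O(|Y|)$.

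*Arbitrary weights.* Let $w$ be positive vertex weights with total $\bar w$. Give $v$ the level $\lfloor\log_\kappa w(v)\rfloor$. We delete three sets of vertices.

1. Delete each vertex that has a neighbor at least two levels higher. It weighs less than $1/\kappa$ times that neighbor, so this removes weight at most $\Delta\bar w/\kappa$.
2. Delete the lightest residue class of levels modulo $\kappa$. This removes weight at most $\bar w/\kappa$.
3. Each remaining component $Y$ now lies within fewer than $\kappa$ consecutive levels, so its weights differ by a factor of at most $\kappa^\kappa$. Apply the procedure for equal weights to $Y$ and delete the marked vertices. They weigh at most $\eta_0\kappa^\kappa w(Y)=w(Y)/\kappa$.

In $O(d)$ time, this gives a $b$-separator of weight at most $(\Delta+2)\bar w/\kappa\le\eta\bar w/4$.

*Reweighting.* Start with $w\equiv1$. For $I=\lceil2\log_2(2d)/\eta\rceil$ rounds, compute such a separator and double the weights of its vertices. If a vertex is used $c$ times, then
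$$2^c\le d(1+\eta/4)^I\le d\,2^{\eta I/2}.$$
Hence $c\le\eta I$. ∎

### A.4 Proof of Lemma 5

Random maps between weighted structures are used for constraint satisfaction in [17], and the comparison of an empirical law with its mean is familiar from finite de Finetti theorems [20]. Here the random map must also commute, approximately, with the dynamics.

*Cores evolve independently.* Generate the estimated process from independent seeds, one for each time and vertex. The value $z_{t,j}$ is determined by the actions, the starting coordinates within distance $t$ of $j$, and the seeds and tables within distance $t-1$.

If $j$ is in the core of a block $B$, its ball of radius $L$ avoids $X$ and so lies in $B$. Fix the starting state $z$, the first action $a$ and a time $t\le L$. It follows that the cores of different blocks are independent at time $t$. The law of the core of $B$ is determined by $a$, $t$, $z_B$ and the type of $B$. Here blocks of one type are identified position by position.

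*The folded reward.* Call a type *crowded* if it has more than $m$ blocks. Define a random map $\sigma$ from blocks to kept blocks:

- if the type of $B$ is not crowded, then $\sigma(B)=B$;
- otherwise $\sigma(B)$ is uniform among the $m$ kept blocks of that type.

These choices are independent over all blocks, including the kept ones. For a state $s$, define $s^\sigma$ by $s^\sigma_B=s_{\sigma(B)}$ and $s^\sigma_X=s_X$.

Let $R$ attain $\mathrm{val}(C(X))$, and put
$$R'(s)=\mathbb E_\sigma R(s^\sigma).$$
Then $R'$ depends only on $s_{J(X)}$. For fixed $\sigma$, the Lipschitz constant of $s\mapsto R(s^\sigma)$ in coordinate $j$ is at most the sum of $\mathrm{Lip}_i(R)$ over the coordinates $i$ that copy $j$. Each $i$ copies exactly one $j$. Hence $\|R'\|\le\|R\|\le1$.

*Folding almost commutes with the dynamics.* We claim that for all $z$, all $a\in A$ and $1\le t\le L$,
$$\Big|\hat{\mathbb E}_{z,a}R'(z_t)-\mathbb E_\sigma\hat{\mathbb E}_{z^\sigma,a}R(z_t)\Big|\le\sqrt{M^b/m}.\tag{8}$$

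Run the process from $(z,a)$, and let $\mu_B$ be the law of the core of $B$ at time $t$. For a crowded type $\tau$, let $\bar\mu_\tau$ be the average of $\mu_B$ over its $m$ kept blocks. Let $\hat\mu_\tau$ be the empirical law of the $m$ realized cores.

The first term in (8) equals $\mathbb ER(Y)$, where $Y$ is built as follows. A core of an uncrowded type keeps its realized value. Given $z_t$, each core of a crowded type $\tau$ is an independent draw from $\hat\mu_\tau$.

The second term equals $\mathbb ER(Y')$, where all cores of $Y'$ are independent. An uncrowded core has law $\mu_B$, and a crowded core has law $\bar\mu_\tau$. Indeed, given $\sigma$, the cores of the process from $z^\sigma$ are independent with laws $\mu_{\sigma(B)}$, and the values $\sigma(B)$ are independent.

Couple $Y$ and $Y'$ by making them equal on uncrowded cores. Given $z_t$, use independent maximal couplings of $\hat\mu_\tau$ and $\bar\mu_\tau$ on crowded cores. The crowded part of $Y'$ is then independent of $z_t$, so $Y'$ has the required law.

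The $m$ realized cores of type $\tau$ are independent and take at most $M^b$ values. Thus $\mathbb E\hat\mu_\tau(x)=\bar\mu_\tau(x)$ and $\operatorname{Var}\hat\mu_\tau(x)\le\bar\mu_\tau(x)/m$. The probability that $Y$ and $Y'$ differ on a given core of type $\tau$ is
$$\frac12\sum_x\mathbb E|\hat\mu_\tau(x)-\bar\mu_\tau(x)|\le\frac12\sum_x\sqrt{\bar\mu_\tau(x)/m}\le\frac12\sqrt{M^b/m}.$$
By (2),
$$\mathbb E|R(Y)-R(Y')|\le\sum_{j\in C(X)}2\,\mathrm{Lip}_j(R)\Pr(Y_j\ne Y'_j)\le\sqrt{M^b/m},$$
which proves (8).

Apply (8) to $a_1$ and to $a\ne a_1$, and sum over $t$ with weights $\gamma^t$. This gives
$$\hat F_{R'}(z,a)\ge\mathbb E_\sigma\hat F_R(z^\sigma,a)-2H\sqrt{M^b/m}.$$
Each $z^\sigma$ is a grid state, so $\hat F_R(z^\sigma,a)\ge\mathrm{val}(C(X))$. ∎

### A.5 Proof of Theorem 6

Assume (3), which has probability at least $1-\delta$. Let $R$ satisfy Definition 2. By Lemma 2, $\hat F_R(z,a)\ge7\beta/8$ for all $z$ and all $a\ne a_1$.

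A vertex is outside $C(X)$ exactly when its ball of radius $L$ meets $X$. This happens for at most a fraction $g\eta$ of the list. So some $X$ in the list satisfies
$$\sum_{j\notin C(X)}\mathrm{Lip}_j(R)\le g\eta=\frac\beta{16H}.$$
Set the coordinates outside $C(X)$ to zero in the argument of $R$. This changes $R$ by at most $\beta/(16H)$ everywhere and does not increase $\|R\|$. It therefore changes $\hat F_R$ by at most $\beta/8$, so $\mathrm{val}(C(X))\ge6\beta/8$.

Lemma 5 and (7) give $\mathrm{val}(J(X))\ge5\beta/8$. The output therefore has $\hat F_{\hat R}\ge5\beta/8$ at every grid state and every $a\ne a_1$. By Lemma 2 its true margin is at least $\beta/2$.

For each separator, the kept blocks contain at most $k=bm\Theta$ vertices. By the first step of A.4, the constraints of (5) depend only on the starting coordinates in those blocks and can be computed within them. Each program thus has $O(M^k+k)$ variables and $O((k+|A|)M^k)$ constraints, and is built and solved in time independent of $d$.

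Finding blocks, cores and types takes $O(d)$ time per separator. Algorithm 1 takes $O(nd)$ time. With Lemma 4, the total is $O(d\log(d/\delta))$. ∎

### A.6 Proof of Theorem 7

Theorem 6 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Suppose $\mathcal G$ is not amenable. Then there is $\eta>0$ such that, for every $k$, some $G\in\mathcal G$ has a nonempty vertex set $Y$ with
$$e(U,Y\setminus U)\ge\eta|U|\quad\text{for all }U\subseteq Y\text{ with }|U|\le k.\tag{9}$$
We construct a problem on $G$ whose margin does not depend on $k$, and which has no correct reward on $k$ coordinates.

*The problem.* Let $C=\lceil1/\eta\rceil$. The coordinate $s_v$ of a vertex $v\in Y$ encodes an amount $f_{vu}(s_v)\in[0,C]$ sent to each neighbor $u\in Y$. Choose $s_v\mapsto(f_{vu}(s_v))_u$ to be a piecewise linear path, with equally spaced breakpoints, through all integer vectors with entries in $[0,C]$. Define
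$$h_v(s)=1-\sum_{u\in Y,\ u\sim v}\big(f_{uv}(s_u)-f_{vu}(s_v)\big).$$
The functions $h_v$ are bounded and Lipschitz, with constants depending only on $\Delta$ and $C$. Each amount occurs once with each sign, so $\sum_{v\in Y}h_v(s)=|Y|$ for all $s$.

Under $a_1$, every coordinate is drawn from $\nu_0$. Under any other action, $v\in Y$ is drawn from $\nu_{-ch_v(s)}$ and the other coordinates from $\nu_0$. For a small constant $c=c(\Delta,\eta,\rho)>0$, this is a $\rho$-local MDP on $G$.

From time $2$ on the state is uniform, so only the term $t=1$ of (1) remains. The reward
$$R(s)=\frac1{\pi|Y|}\sum_{v\in Y}\cos(\pi s_v)$$
has $\|R\|=1$ and margin $\gamma c/(2\pi)$.

*No small reward is correct.* Let $|J|\le k$ and $U=J\cap Y$. Give each edge of $G[Y]$ capacity $C$ in each direction. Merge $Y\setminus U$ into a source, and join each vertex of $U$ to a sink with capacity one. By (9), a cut whose sink side meets $Y$ in $U'\subseteq U$ has capacity
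$$C\,e(U',Y\setminus U')+|U\setminus U'|\ge|U| .$$
By the integral max-flow min-cut theorem, there is an integer flow on $G[Y]$ with net inflow exactly one at each vertex of $U$.

Some state $s$ encodes this flow, and then $h_v(s)=0$ for all $v\in U$. From that state, the coordinates in $J$ are independent and uniform under every action. Hence $F_{R'}(s,a)=0$ for every reward $R'$ that depends only on $s_J$. So (c) fails.

For expanders, (9) holds with $Y=[d]$ and $k=\lfloor d/2\rfloor$. This gives the last claim. ∎

### A.7 Proof of Proposition 8

Use the grid size $M'=(2q+1)M$ and draw samples as in Algorithm 1. For every $a$, $j$, $U\subseteq[d]$ with $|U|\le q$, and $x\in\mathcal Z^U$, form the empirical distribution function of $s'_j$ given $z_U=x$. There are $O(d^{q+1})$ of them. By the argument of A.1, $O(\log(d/\delta))$ samples make all of them accurate to $1/M'$ in the uniform norm, with probability at least $1-\delta$.

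Put $i$ in $\hat N(j)$ if, for some $a$ and $U$, two values of $x$ that differ only at $i$ give empirical distribution functions more than $2/M'$ apart. If $i\notin N(j)$, the two true conditional laws are equal, because the starting coordinates are independent. So $\hat N(j)\subseteq N(j)$.

If $i\in N(j)\setminus\hat N(j)$, take $U=N(j)$. Then changing coordinate $i$ of a grid input changes the true distribution function by at most $4/M'$. The law of $s'_j$ given $z_{\hat N(j)}$ is an average over the omitted parents. Its distribution function is therefore within $4q/M'$ of the one given $z_{N(j)}$.

The tables built with parent sets $\hat N(j)$ thus have $W_1$ error at most $(5+8q)/M'\le5/M$, and Lemma 2 still holds. The graph defined by the sets $\hat N(j)$ is a subgraph of $G$, so it satisfies Definition 3 with the same function $\eta\mapsto b$. Run Steps 2–4 of Algorithm 2 on this graph, with $M'$ in place of $M$ in $m$ and $\Theta$. ∎

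## Appendix B: Fourier instantiation

**Proof of Lemma 9.** On $[-1,1]$, the distance $W_1$ is at most the $L^1$ distance between densities. This gives $2\rho_0$-locality.

Let $p$ be a $\rho_0$-Lipschitz density and $i\ne0$. Integration by parts gives
$$\Big|\int p\,\phi_i\Big|\le\frac{|p(1)-p(-1)|+\int|p'|}{\pi|i|}\le\frac{2\rho_0}{|i|}.$$
Also $p\le\bar p:=1/2+2\rho_0$. Put $\psi=\pi/(8\bar p)$. The set $\{|\phi_i|>\cos\psi\}$ has length $4\psi/\pi$, so its probability under $p$ is at most $1/2$. Hence
$$\Big|\int p\,\phi_i\Big|\le\theta:=\frac{1+\cos\psi}2<1 .$$

Given $s_{t-1}$, the coordinates of $s_t$ are independent. So for $\omega\ne0$,
$$|F_{\phi_\omega}(s,a)|\le2H\min\big(\theta^{|\operatorname{supp}\omega|},\ 2\rho_0/\|\omega\|_\infty\big).$$
Choose $r=O(\log(1/\beta_0))$ with $2H\theta^r\le\beta_0/2$, and let $K=\lceil8H\rho_0/\beta_0\rceil$. Delete all terms with $|\operatorname{supp}\omega|>r$ or $\|\omega\|_\infty>K$. Since $\|\alpha\|_1\le1$, the margin is still at least $\beta_0/2$.

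Each remaining $\phi_\omega$ has $\|\phi_\omega\|\le\pi rK$. Rescaling gives $\beta=\beta_0/(2\pi rK)$. ∎

For $t\ge1$, the coordinates of $s_t$ in a set $J$ have joint density at most $\bar p^{|J|}$. Trigonometric polynomials are dense in $L^1([-1,1]^J)$. So $\hat R$ can be replaced by a trigonometric polynomial in the same coordinates, with an arbitrarily small loss of margin.

## Appendix C: Lower bounds

### C.1 Proof of Theorem 10

Put
$$\tau=\frac{2\pi\beta}\gamma\le\frac12,\qquad M_0=\Big\lfloor\frac{2\rho}\tau\Big\rfloor\ge2,\qquad K=M_0^q-1,\qquad D=\Big\lfloor\frac d{q+1}\Big\rfloor\ge4 .$$
Split $[-1,1]^q$ into $M_0^q$ equal cubes with centers $x_0,\dots,x_K$. Let $\chi_c(x)=\max(0,1-M_0\|x-x_c\|_\infty)$.

*The instances.* Take $D$ disjoint stars. The center of each star has its $q$ leaves as parents. All other coordinates are drawn from $\nu_0$ under both actions.

One center $i^*$ is chosen uniformly. Every other center $i$ receives an independent uniform index $c_i\in\{1,\dots,K\}$. Given parent values $x$, center $i$ is drawn from $\nu_u$, where
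$$u=\tau\chi_0(x)\ \text{ under }a_1,\qquad u=\tau\big(\chi_0(x)-1+2\chi_{c_i}(x)\big)\ \text{ under }a_2 .$$
For $i=i^*$ the term $2\chi_{c_i}$ is omitted.

In all cases $|u|\le\tau$ and $u$ is $2\tau M_0$-Lipschitz, so the MDP is $\rho$-local. From time $2$ on, the law of the state does not depend on the first action. The reward $\cos(\pi s_{i^*})/\pi$ therefore has margin $\gamma\tau/(2\pi)=\beta$.

*A correct reward identifies $i^*$.* Let $\Pi_i$ be the product law with $\nu_\tau$ at center $i$ and $\nu_0$ elsewhere. Fix $i\ne i^*$, and choose a starting state as follows:

- the parents of $i^*$ are at $x_0$;
- the parents of $i$ are at $x_{c_i}$;
- the parents of each other center $i'$ are at a point where $\chi_{c_{i'}}=1/2$.

From this state, $a_1$ leads to $\Pi_{i^*}$ and $a_2$ leads to $\Pi_i$. So the value function $V^\pi$ of a correct reward satisfies $\int V^\pi d\Pi_{i^*}>\int V^\pi d\Pi_i$.

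The dynamics of $a_1$ are the same in all instances, so $V^\pi$ is determined by the reward. Maximizing $\int V^\pi d\Pi_i$ over $i$ therefore recovers $i^*$ with probability at least $3/4$.

*Information bound.* Let $\mathbb P_i$ be the law of the transcript given $i^*=i$. Let $\mathbb Q$ be its law when all $D$ centers receive random indices. For $|u'|\le1/2$ we have $\nu_{u'}\ge1/4$, so bounding by the chi-square divergence gives $\mathrm{KL}(\nu_u\|\nu_{u'})\le(u-u')^2$.

Fix all the indices. The instances behind $\mathbb P_i$ and $\mathbb Q$ differ only on queries that put the parents of $i$ in the interior of cube $c_i$. Each such query contributes at most $4\tau^2$ to the divergence. Under $\mathbb P_i$, the queries do not depend on $c_i$. The chain rule, averaging over the indices, and joint convexity give
$$\mathrm{KL}(\mathbb P_i\|\mathbb Q)\le4\tau^2n/K .$$
The mutual information between $i^*$ and the transcript obeys the same bound. By Fano's inequality,
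$$\tfrac34\log D\le4\tau^2n/K+\log2 .$$
Since $D\ge4$, this gives $n\ge K\log D/(16\tau^2)$, as claimed. ∎

### C.2 Proof of Theorem 11

We use the following standard consequence of the PCP theorem and parallel repetition [21, 22]. There are a finite alphabet $\Sigma$, a constant $\Delta_0\ge2$, and a polynomial-time map from Boolean formulas to systems of binary constraints over $\Sigma$ such that:

- each variable occurs in at least one and at most $\Delta_0$ constraints;
- a satisfiable formula gives a satisfiable system;
- for an unsatisfiable formula, every assignment satisfies at most a quarter of the constraints.

*Subdividing the constraints.* Fix an integer $T\ge1$. Replace each constraint by a path of $T$ *links* through $T-1$ new variables. The first $T-1$ links require equality, and the last imposes the original constraint. Add a blank label $\bot$. The *score* of a link is:

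- $1/(2T)$ if both ends are blank;
- $-1/(2T)$ if both ends have labels in $\Sigma$ and the link is satisfied;
- $1$ otherwise.

A path that contains a link of score $1$ has total score at least $1/2$. In any other path, all links have the same score, so the total is $\pm1/2$. It is $-1/2$ only if the original constraint is satisfied. For an unsatisfiable formula, the average link score is therefore at least $1/(4T)$ under every labeling.

*The MDP.* Given two formulas $\varphi_1,\varphi_2$, take the disjoint union of their subdivided systems. Create one coordinate for each variable and each link. The parents of a link are its two variables.

Place the labels at equally spaced points of $[-1,1]$, including both endpoints. Extend the score of link $e$ to a function $y_e(s)$ by bilinear interpolation. This is the expected score when the variables are rounded to labels independently and without bias. So the bound $1/(4T)$ holds at all real states.

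Both actions send every variable coordinate to $0$. Action $a_1$ sends link $e$ to $c\,y_e(s)$, and $a_2$ sends it to $-c\,y_e(s)$. Here $c\le\min(1,\rho/|\Sigma|)$ is a fixed positive rational, so the MDP is $\rho$-local. From time $2$ on, the state does not depend on the first action.

If one of the formulas is unsatisfiable, the average of its link coordinates is a reward with $\|R\|=1$ and margin at least $\beta=\gamma c/(2T)$.

*A correct reward selects a satisfiable formula.* Let $s^+$ have all variables at $0$, the links of $\varphi_1$ at $c/(2T)$, and the links of $\varphi_2$ at $-c/(2T)$. Let $s^-=-s^+$.

If $\varphi_2$ is satisfiable, start with the first system blank and the second satisfied. Then $a_1$ leads to $s^+$ and $a_2$ leads to $s^-$, so every correct reward has $R(s^+)>R(s^-)$. In the same way, if $\varphi_1$ is satisfiable, every correct reward has $R(s^-)>R(s^+)$.

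When exactly one formula is satisfiable, the problem is $\beta$-separable, and an IRL algorithm tells us which one with probability at least $3/4$. Repetition makes the error as small as needed. On other inputs, we stop the algorithm at its time bound and accept either answer.

Such a selector decides satisfiability, as in [23]. Fix the first free variable of a formula both ways, keep the selected formula, and continue. If the original formula is satisfiable, this ends at a satisfying assignment with high probability, and the assignment can be checked. So a polynomial-time IRL algorithm would give $\mathrm{NP}=\mathrm{RP}$.

*Growth of the graph.* The original variables have degree at most $\Delta_0$ and are at distance at least $2T$ from each other. All other vertices have degree two. Counting paths, a ball of radius $t$ has at most $2(t+1)\Delta_0^{t/(2T)+1}$ vertices.

For (a), choose a constant $T$ with $\Delta_0^{1/(2T)}<\xi$. Then $\beta$ is a constant.

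For (b), let $T$ be the total number of original constraints in the two systems. Balls of radius $t\le2T$ have $O(t)$ vertices, and the whole graph has at most $3T^2$. So all balls have $O(t^2)$ vertices, and $1/\beta=O(T)$ is polynomial in the size of the formulas. ∎
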